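# Output feedback stabilization of one-dimensional reaction-diffusion equations with $N_0$ unstable modes by $O(\sqrt{N_0})$ point sensors and actuators

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies how many point sensors $m$, point actuators $\ell$ and controller states $N$ are needed to stabilize a one-dimensional reaction-diffusion equation having a large number $N_0$ of unstable or slow modes. The relevant quantity is $P=m\ell+N(m+\ell)$. For a $\mathcal C^2$ diffusion coefficient and a continuous reaction coefficient, suitably placed devices achieve the prescribed decay rate if $P\ge CN_0$ and $\max(m,\ell)\ge C\log N_0$. In particular, a constant gain matrix connecting $O(\sqrt{N_0})$ sensors to $O(\sqrt{N_0})$ actuators is enough, without any observer. A converse is proved for linear time-invariant designs whose device spacing is at least an inverse power of $N_0$ and whose gains are at most exponential in a power of $N_0$. After an arbitrarily small perturbation of the reaction coefficient, every such design requires $P\ge cN_0/\log^2N_0$.

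## 1. Introduction

Modal decomposition reduces the state-feedback stabilization of a parabolic PDE to that of the $N_0$ modes which decay too slowly. Output feedback is harder, because the remaining modes enter the measurement. Finite-dimensional observers that handle this coupling go back to [7, 4, 11]. Katz and Fridman [12] gave a constructive design. Lhachemi and Prieur [14] extended it to Dirichlet actuation with a Dirichlet or Neumann measurement, for general Sturm-Liouville coefficients. See [10, 17] for later developments. The observers of [12, 14] estimate at least $N_0$ modes and are guaranteed to work once their order is large enough.

The observer can be avoided by distributing sensors and actuators along the domain and using a static gain [9, 3]. The number of devices in these designs is at least proportional to $N_0$. Both approaches thus spend at least one state or one device per mode.

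Finite-dimensional theory suggests that less may suffice. A controller of order $N$ with $m$ inputs and $\ell$ outputs has

$$P=m\ell+N(m+\ell) \tag{1}$$

parameters. For generic plants of order $n$, static pole placement is possible if $m\ell>n$ [22], with a related criterion for dynamic controllers [20]. Generic static stabilizability requires $m\ell\ge n$ [5]. These results do not settle the question for a PDE. Point devices do not produce generic matrices, and a gain that stabilizes a truncation may destabilize the neglected modes. Static output feedback is, moreover, NP-hard in general [15, 1].

This paper shows that (1) nevertheless governs the stabilization of reaction-diffusion equations by point devices.

- For constant coefficients with an insulated end, an explicit static gain works whenever $m\ge2$ and $m\ell>N_0$ (Theorem 2).
- For general coefficients and large $N_0$, the conditions $P\ge CN_0$ and $\max(m,\ell)\ge C\log N_0$ are sufficient (Theorem 4). The second one is automatic for static feedback. Hence $n$ devices and a static gain achieve a decay rate of order $n^4$, whereas collocated symmetric gains are limited to order $n^2$.
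- Among designs with polynomially bounded inverse spacing and polynomially bounded logarithm of the gains, $P\ge cN_0/\log^2N_0$ is necessary for some reaction coefficients close to any given one (Theorem 7). For a generic coefficient, this holds along a sequence of decay rates (Corollary 8).

The gains obtained here may be exponentially large, and no robustness claim is made.

The design places all sensors on one side of all actuators. The transfer matrix then has rank one, so the characteristic function is affine in the $m\ell$ gains. The sensors form a coarse array and the actuators a fine one, as in the nested arrays of signal processing [18]. For variable coefficients, the resulting approximation problem must be solved to exponential accuracy. We dualize it into a unique continuation problem for a planar elliptic equation. The addition of an elliptic variable is borrowed from controllability theory [13, 2], and the counting of discs of rapid growth from the study of nodal sets [8]. For the converse, we show that stability forces an exponentially deep cancellation in the characteristic function. A count of sign patterns [23, 19] then shows that few parameters cannot produce this cancellation for a random coefficient.

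Section 2 collects notation and properties. Constant and general coefficients are treated in Sections 3 and 4, and the converse in Section 5. An example is given in Section 6, and Section 7 concludes.

## 2. Notation and properties

Let $p\in\mathcal C^2([0,1])$ and $q\in\mathcal C^0([0,1])$ with $p>0$ and $q\ge0$. Let $\mathcal Af=-(pf')'+qf$, with $f(1)=0$ and either $f(0)=0$ or $f'(0)=0$. Its eigenvalues are $\lambda_1<\lambda_2<\cdots$. For $q_c\ge0$, we consider with these boundary conditions the system

$$z_t=-\mathcal Az+q_cz+\sum_{j=1}^{\ell}u_j(t)\,\boldsymbol\delta_{\eta_j},\qquad y_i(t)=z(t,\xi_i),\quad 1\le i\le m, \tag{2}$$

$$\dot X=A_cX+B_cy,\qquad u=C_cX+D_cy,\qquad X(t)\in\mathbb R^N. \tag{3}$$

Here $\boldsymbol\delta_\eta$ is the Dirac mass, $\xi_i\in[0,1)$, $\eta_j\in(0,1)$ and $m,\ell\ge1$. A *design* consists of the positions and of the real matrices in (3). It is *static* if $N=0$. We write $K(s)=D_c+C_c(sI-A_c)^{-1}B_c$.

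Point values satisfy $|f(x)|^2\le\epsilon\|f'\|_{L^2}^2+C_\epsilon\|f\|_{L^2}^2$. Hence (2)-(3) is defined by a closed sectorial form. It generates an analytic semigroup on $L^2(0,1)\times\mathbb R^N$, and the generator has compact resolvent. A design *achieves the rate* $\delta\ge0$ if all closed-loop eigenvalues satisfy $\operatorname{Re}s<-\delta$. Equivalently, the semigroup is bounded by $Me^{-\delta't}$ for some $M>0$ and $\delta'>\delta$. We set

$$\Lambda=q_c+\delta,\qquad N_0=\#\{n:\lambda_n\le\Lambda\}.$$

For large $\Lambda$, $N_0$ is comparable to $\sqrt\Lambda$.

A design is *$a$-admissible* if the entries of the matrices in (3) are at most $\exp(\Lambda^a)$ in modulus, and if any two of the points $0,1,\xi_i,\eta_j$ either coincide or are at least $\Lambda^{-a}$ apart.

**Normal form.** Let $L=\int_0^1p^{-1/2}$. We apply the Liouville transformation $x\mapsto L^{-1}\int_0^xp^{-1/2}$, $z\mapsto p^{1/4}z$, $t\mapsto t/L^2$, and add the same constant to $q$ and $q_c$. This gives $p=1$, $q\ge0$ and $\mathcal A\ge0$. The left boundary condition becomes $(f(0),f'(0))\in\mathbb Ce$, where $e=(0,1)$ or $e=(1,e_2)$ with $e_2$ real. The number $\Lambda$ becomes $L^2\Lambda+O(1)$, while spacings and gains change by bounded factors. All proofs are written in this normal form.

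Put $\zeta=s-q_c$. Let $\phi(x,\zeta)$ and $\psi(x,\zeta)$ solve $f''=(q+\zeta)f$, with Cauchy data $e$ at $0$ and $(0,-1)$ at $1$, respectively. Define

$$\Delta(\zeta)=\phi(1,\zeta),\qquad \Gamma(x,\zeta)=\phi(x,\zeta)/\Delta(\zeta).$$

The Green function of $\zeta+\mathcal A$ is symmetric and satisfies

$$G(x,x',\zeta)=\Gamma(x,\zeta)\,\psi(x',\zeta),\qquad x\le x'. \tag{4}$$

We use two classical facts [16, Chap. 1]. First, let $\zeta=w^2$ with $\operatorname{Re}w\ge0$ and $|w|\ge1$. The matrix $M\in SL_2(\mathbb C)$ that transfers Cauchy data across an interval of length $l$ satisfies

$$S^{-1}MS=\operatorname{diag}(e^{lw},e^{-lw})+O\big(e^{l\operatorname{Re}w}/|w|\big),\qquad S=\begin{bmatrix}1&1\\ w&-w\end{bmatrix}. \tag{5}$$

Second, there is a kernel $\mathcal K$, bounded in terms of $\|q\|_\infty$, such that for all $w$

$$\psi(1-\tau,w^2)=\frac{\sinh\tau w}{w}+\int_0^\tau\mathcal K(\tau,\tau')\frac{\sinh\tau'w}{w}\,d\tau'. \tag{6}$$

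**Lemma 1.** *Let $\mathbf G=(G(\xi_i,\eta_j,\zeta))_{i,j}$. The closed-loop eigenvalues $s=\zeta+q_c$ are given by the zeros of the entire function*

$$f=\Delta(\zeta)\,\det(sI-A_c)\,\det\big(I-K(s)\mathbf G(\zeta)\big). \tag{7}$$

*If $\xi_i\le\eta_j$ for all $i,j$, the last factor equals $1-\sum_{i,j}K_{ji}(s)G(\xi_i,\eta_j,\zeta)$.*

**Proof.** Let $0=x_0<x_1<\dots<x_{r+1}=1$ list the device positions and the endpoints. Let $M_j$ be the transfer matrix of the *gap* $(x_j,x_{j+1})$. An eigenvector is described by $X$ and by the Cauchy data $Y_j$ just to the right of $x_j$, with $Y_0=\alpha e$. The equations are

$$Y_{j}=M_{j-1}Y_{j-1}-\Big(0,\sum_{\eta_k=x_j}u_k\Big)\ \ (1\le j\le r),\qquad (M_rY_r)_1=0,\qquad (sI-A_c)X=B_cy. \tag{8}$$

Here $u=C_cX+D_cy$, and $y$ is read from the first components of the $Y_j$. This is a square linear system in $(\alpha,Y_1,\dots,Y_r,X)$. By Schur complements, its determinant is (7) up to a constant sign. Under the ordering assumption, (4) shows that $\mathbf G$ has rank at most one, which gives the last claim. ∎

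**Remark 1.** Consider a static design with $\xi_i=\eta_i$ and $D_c$ symmetric. The closed loop is self-adjoint, and its form agrees with the open-loop form on functions vanishing at the sensors. By the min-max principle, it cannot achieve the rate $\delta$ unless $m\ge N_0$.

## 3. Case of constant coefficients

We first take $p=1$, $q=0$ and $z_x(t,0)=0$. The mechanism is explicit in this case.

### 3.1 Spectral reduction

For a static design with all sensors to the left of all actuators, Lemma 1 gives

$$f=\cosh w-\frac1w\sum_{i,j}K_{ji}\cosh(\xi_iw)\sinh((1-\eta_j)w).$$

### 3.2 Control design

Let $m\ge2$ and $n=m\ell$. Choose $\xi_i=(i-1)/m$ and $\eta_j=1-j/n$. With $v=w/n$ and $k=(i-1)\ell$,

$$2\cosh(\xi_iw)\sinh((1-\eta_j)w)=\sinh((k+j)v)-\sinh((k-j)v).$$

The index $k+j$ takes each value $1,\dots,n$ exactly once. By triangularity, these products span the same space as $\sinh v,\dots,\sinh nv$. This space contains $\sinh v\,(1+\cosh v)^{n-1}$. For each $\kappa>0$ there is therefore a unique gain such that

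$$f=\cosh w+\frac\kappa w\sinh v\,(1+\cosh v)^{n-1}. \tag{9}$$

### 3.3 Stability analysis

**Theorem 2.** *Let $p=1$, $q=0$, $z_x(t,0)=0$ and $m\ge2$. Assume that $\Lambda<(\pi m\ell)^2$, which holds if $m\ell>N_0$. Then the static design (9) achieves the rate $\delta$ for all sufficiently large $\kappa$.*

**Proof.** We must show that $f$ has no zero in $\Omega=\{\operatorname{Re}w\ge0,\ \operatorname{Re}w^2\ge-\Lambda\}$. Since $\Lambda<\pi^2n^2$, neither $1+\cosh v$ nor $\tanh(v/2)/w$ vanishes in $\Omega$. We have

$$\frac{f}{(1+\cosh v)^n}=\frac{\cosh w}{(1+\cosh v)^n}+\kappa\,\frac{\tanh(v/2)}{w}.$$

As $|w|\to\infty$ in $\Omega$, eventually $|\arg w|\le\pi/3$, the first term tends to $2^{n-1}$, and $\tanh(v/2)\to1$. Both terms thus have positive real part outside a compact set independent of $\kappa$. On this compact set, the second term dominates when $\kappa$ is large. Finally, $m\ell>N_0$ implies $\Lambda<\lambda_{N_0+1}=\pi^2(N_0+\frac12)^2<(\pi m\ell)^2$. ∎

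## 4. Case of general coefficients

In this section, $C$ and $c$ denote positive constants depending only on $p$ and on a bound for $\|q\|_\infty$, and $\Lambda$ is large. There are $O(\sqrt\Lambda)$ eigenvalues below $3\Lambda$. After increasing $\delta$ so that $\Lambda$ at most doubles, we may therefore assume $|\Lambda-\lambda_n|\ge1$ for all $n$.

### 4.1 Spectral reduction

Let $\mathcal L=\{\operatorname{Re}\zeta=-\Lambda\}$ and

$$\Theta(\zeta)=\prod_{n\le N_0}\frac{\zeta+\lambda_n}{\zeta+2\Lambda-\lambda_n},\qquad g_0=1-\frac1\Theta.$$

On $\mathcal L$ we have $|\Theta|=1$, hence $|g_0|\le2$. The function $g_0$ is the loop transfer function of the modal state feedback that reflects the first $N_0$ eigenvalues across $\mathcal L$. We extend $q$ evenly to $[-1/2,1]$, and extend $\Gamma$ as a solution of its differential equation.

**Lemma 3.** *Write $d=1-x$. For $\zeta\in\mathcal L$ and $-1/2\le x\le1$,*

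$$|\Gamma(x,\zeta)|\le C\Lambda^2\exp\big(Cd\sqrt\Lambda-cd\sqrt{|\zeta|}\big). \tag{10}$$

*Moreover $g_0(\zeta)=-\int_0^1k(x)\Gamma(x,\zeta)\,dx$, where*

$$|k(x)|\le C\Lambda d^{1/3}\exp\big(C\sqrt\Lambda\,d^{2/3}\big). \tag{11}$$

**Proof.** If $|\zeta|\ge2\Lambda$, then $|\arg\zeta|\le2\pi/3$, and (5) gives $|\Gamma|\le Ce^{-(1-|x|)\sqrt{|\zeta|}/2}$. If $|\zeta|\le2\Lambda$, we use

$$\Gamma(\cdot,\zeta)=\Gamma(\cdot,1)+(1-\zeta)(\zeta+\mathcal A)^{-1}\Gamma(\cdot,1).$$

The resolvent has norm at most $C\Lambda$ from $L^2$ to $H^2$. Hence $\|\Gamma(\cdot,\zeta)\|_{\mathcal C^1([0,1])}\le C\Lambda^2$. Gronwall's inequality covers $x<0$, where $d\ge1$. This proves (10).

Green's formula gives $\int_0^1\psi(x,-\lambda_n)\Gamma(x,\zeta)\,dx=1/(\zeta+\lambda_n)$. Expanding $1/\Theta$ in partial fractions, we obtain the representation of $g_0$ with

$$k(x)=\frac1{2\pi \mathrm i}\oint_{|\zeta|=R}\frac{\psi(x,\zeta)}{\Theta(\zeta)}\,d\zeta,\qquad R\ge2\Lambda.$$

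On this circle, $|1/\Theta|\le\exp(4\Lambda N_0/R)$, and $|\psi|\le Cde^{d\sqrt R}$ by (6). The choice $R=2\Lambda d^{-2/3}$ gives (11). ∎

### 4.2 Control design

Set $h=\Lambda^{-10}$, $r=\Lambda^{-5}$ and $\theta=h/r=\Lambda^{-5}$. Fix an integer $1\le\nu\le\sqrt\Lambda$.

*Sensors.* Let $c_1>0$ be a small constant. Starting from $0$, cover $[0,1-\Lambda^{-3}]$ by consecutive intervals

$$I=[x_I-b_I/4,\ x_I+b_I/4],\qquad b_I=c_1d_I,\qquad d_I=1-x_I.$$

The $d_I$ form a geometric sequence with $O(\log\Lambda)$ terms. In the middle half of $I$, mark

$$n_I=\Big\lceil C_0\big(\sqrt\Lambda\,d_I^{2/3}+\log\Lambda\big)/\nu\Big\rceil \tag{12}$$

points with spacing $b_I/(4n_I)$, where the constant $C_0$ is chosen below. We call these points *stations*. Each station $x_*$ carries two sensors, at $x_*\pm h$. The total number of sensors is at most

$$C(1+C_0)\big(\sqrt\Lambda/\nu+\log\Lambda\big). \tag{13}$$

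*Actuators.* We use one of two arrangements, each with a finite family $\mathcal G$ of functions of $\zeta$.

- **(S)** There are $\nu$ actuators, at $\eta_j=1-\tau_j$ with $\tau_j=h\cos\frac{(2j-1)\pi}{4\nu}$. The family is $\mathcal G=\{G(\xi_i,\eta_j,\zeta)\}$.
- **(D)** There is one actuator, at $1-h$. The family is $\mathcal G=\{\zeta^kG(\xi_i,1-h,\zeta):0\le k<\nu\}$.

*Gains.* We look for real numbers $\kappa_\gamma$ solving the convex problem

$$g=\sum_{\gamma\in\mathcal G}\kappa_\gamma\gamma,\qquad\sum_\gamma|\kappa_\gamma|\le2e^\Lambda,\qquad\sup_{\mathcal L}|g-g_0|<\tfrac12. \tag{14}$$

### 4.3 Stability analysis

**Theorem 4.** *Let $p\in\mathcal C^2([0,1])$ with $p>0$, and $q\in\mathcal C^0([0,1])$ with $q\ge0$. There exist $C$ and $\Lambda_0$, depending only on $p$ and on a bound for $\|q\|_\infty$, with the following property. Let $q_c,\delta\ge0$ with $\Lambda\ge\Lambda_0$, and let $m,\ell\ge1$ and $N\ge0$ satisfy*

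$$m\ell+N(m+\ell)\ge C\sqrt\Lambda,\qquad\max(m,\ell)\ge C\log\Lambda. \tag{15}$$

*Then the rate $\delta$ is achieved by a $12$-admissible design with at most $m$ sensors, at most $\ell$ actuators and order at most $N$. For $N=0$, the second condition in (15) follows from the first.*

**Proof.** Exchanging sensors with actuators and transposing the controller leaves (7) unchanged. We may thus assume $m\ge\ell$. Take

$$\nu=\min\big(\max(\ell,N+1),\lfloor\sqrt\Lambda\rfloor\big),$$

with arrangement (S) if $\ell\ge N+1$ and (D) otherwise. Since $P\le3m\max(\ell,N+1)$, (15) ensures that (13) is at most $m$. Steps 1 to 3 show that (14) is feasible.

*Step 1: duality.* Consider the real Banach space of continuous functions on $\mathcal L$ that vanish at infinity and commute with conjugation. Suppose that (14) is infeasible. The Hahn-Banach theorem then gives a complex measure $\mu$ on $\mathcal L$, of total variation at most one and real-valued on this space, such that

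$$\int g_0\,d\mu\ge\tfrac12+2e^\Lambda\max_{\gamma\in\mathcal G}\Big|\int\gamma\,d\mu\Big|.$$

Define the real functions $z_k(x)=\int\zeta^k\Gamma(x,\zeta)\,d\mu$. Since $|g_0|\le2$, Lemma 3 yields

$$\Big|\int_0^1k(x)z_0(x)\,dx\Big|\ge\tfrac12,\qquad\Big|\int\gamma\,d\mu\Big|\le e^{-\Lambda}\quad(\gamma\in\mathcal G). \tag{16}$$

We have $z_k''-qz_k=z_{k+1}$. Set

$$U(x,\tau)=\int\Gamma(x,\zeta)\cos(\tau\sqrt\zeta)\,d\mu=\sum_{k\ge0}\frac{(-1)^kz_k(x)\,\tau^{2k}}{(2k)!}. \tag{17}$$

Let $B(x,\varrho)$ denote the disc of center $(x,0)$ and radius $\varrho$. If $c_1$ is small, (10) shows that $U$ is well defined on $B(x_I,2b_I)$, where

$$U_{xx}+U_{\tau\tau}=q(x)U,\qquad|U|\le C\Lambda^2e^{Cd_I\sqrt\Lambda}. \tag{18}$$

*Step 2: $U$ nearly vanishes to order $2\nu$ at each station.* Fix a station $x_*$ and put

$$M=\sup_{B(x_*,r)}|U|,\qquad\mathcal E=\theta^{2\nu}M+e^{-\Lambda}/h,\qquad v_k(x)=h^{2k}|z_k(x)|.$$

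The $\tau$-derivatives of $U$ solve the same elliptic equation as $U$. Applying the interior gradient estimate on $2k$ nested discs gives

$$v_k(x)\le(Ck\theta)^{2k}M,\qquad k\ge1,\quad|x-x_*|\le h. \tag{19}$$

We claim that, at the two sensors $x=x_*\pm h$,

$$v_k(x)\le(C\nu)^{2\nu}\mathcal E,\qquad0\le k<\nu. \tag{20}$$

In case (S), let $Y(\tau)=\sum_kz_k(x)\tau^{2k+1}/(2k+1)!$, and let $Y_\nu$ be the sum of its first $\nu$ terms. By (19), $|Y-Y_\nu|\le C^\nu h\theta^{2\nu}M$ on $[-h,h]$. By (4), (6) and (16),

$$|Y(\pm\tau_j)|\le e^{-\Lambda}+Ch\sup_{[-h,h]}|Y|.$$

The points $\pm\tau_j$ are the $2\nu$ Chebyshev nodes of $[-h,h]$, whose Lebesgue constant is at most $C\nu$. Since $\nu h$ is small, it follows that $\sup_{[-h,h]}|Y_\nu|\le C^\nu h\mathcal E$. A polynomial of degree less than $2\nu$ that is bounded by one on $[-1,1]$ has coefficients at most $C^\nu$. This proves (20).

In case (D), write $\psi(1-h,\zeta)=\sum_j\psi_j\zeta^j$. We have $\psi_0\ge h$ because $q\ge0$, and $|\psi_j|\le2h^{2j+1}/(2j+1)!$ by (6). Thus (16) gives

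$$v_k\le\frac{e^{-\Lambda}}h+2\sum_{j\ge1}\frac{v_{k+j}}{(2j+1)!},\qquad k<\nu.$$

By (19) and $(k+j)^{2(k+j)}\le C^{k+j}(2k)!(2j)!$, the terms with $k+j\ge\nu$ sum to at most $(C\nu)^{2\nu}\theta^{2\nu}M$. The other terms sum to at most $\frac12\max_{k<\nu}v_k$. This again proves (20).

The maximum principle for $z_k''-qz_k=z_{k+1}$ on $[x_*-h,x_*+h]$ gives

$$\sup v_k\le\max_\pm v_k(x_*\pm h)+\tfrac12\sup v_{k+1}.$$

By downward induction from $k=\nu$, where (19) applies, (20) holds on this whole interval with a larger $C$. Summing (17), we obtain

$$\sup_{B(x_*,h)}|U|\le(C\nu)^{2\nu}\mathcal E. \tag{21}$$

*Step 3: the orders of vanishing add up.* Let $\rho''=q\rho$ with $\rho(0)=1$ and $\rho'(0)=0$, so that $1\le\rho\le C$. Put $V=U/\rho$ and $F=V_x-\mathrm iV_\tau$. Then $\bar\partial F=-(\rho'/\rho)\operatorname{Re}F$, so $|\bar\partial F|\le C|F|$.

We apply the similarity principle [21]. Let $\omega$ be the Cauchy transform of $\bar\partial F/F$ on $B(x_I,b_I)$, this quotient being set to zero where $F=0$. Then $|\omega|\le C$ and $H=e^{-\omega}F$ is holomorphic. By (18) and the gradient estimate, $|H|\le M_I:=\Lambda^Ce^{Cd_I\sqrt\Lambda}$ on $B(x_I,b_I)$.

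For large $\Lambda$ we have $(C\nu)^{2\nu}\le\theta^{-\nu/4}$. We combine (21) with $\sup_{B(x_*,r)}|V|\le|V(x_*,0)|+r\sup_{B(x_*,r)}|F|$ to get

$$\sup_{B(x_*,h)}|V|\le2\theta^{7\nu/4}r\sup_{B(x_*,r)}|F|+e^{-\Lambda/2}. \tag{22}$$

One more gradient estimate, together with $7\nu/4-1\ge3\nu/4$, gives

$$\sup_{B(x_*,h/2)}|H|\le C\theta^{3\nu/4}\sup_{B(x_*,r)}|H|+e^{-\Lambda/3}. \tag{23}$$

Define $D\in[0,\infty]$ by $\sup_{B(x_I,b_I/4)}|H|=M_Ie^{-D}$. We claim that $D\ge cn_I\nu$, with $c$ independent of $C_0$. We may assume $D\le n_I\nu=O(\sqrt\Lambda)$. Lemma A.1 applies after rescaling, because $r\le b_I/(100n_I^2)$ for large $\Lambda$. Its second assertion bounds the left side of (23) from below by $e^{-CD\log\Lambda}\ge2e^{-\Lambda/3}$. Hence, at each of the $n_I$ stations,

$$\sup_{B(x_*,r)}|H|\ge\theta^{-\nu/2}\sup_{B(x_*,h/2)}|H|.$$

Its first assertion now gives $\frac12n_I\nu\log(1/\theta)\le CD\log(2/\theta)$, which proves the claim.

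Integrating $V_x$ from a station and using (22), we obtain

$$\sup_I|z_0|\le CM_Ie^{-cn_I\nu}+Ce^{-\Lambda/2}.$$

By (11) and (12), we can fix $C_0$ so that $|kz_0|\le1/4$ on every $I$ for large $\Lambda$. By (10) and (11), the integral of $|kz_0|$ over $[1-\Lambda^{-3},1]$ is $O(1/\Lambda)$. This contradicts (16), so (14) is feasible.

*Step 4: realization and stability.* In case (S), the $\kappa_\gamma$ are the entries of a static gain.

In case (D), they define a row of polynomials of degree less than $\nu$. We divide this row by $(1+e^{-3\Lambda}(\zeta+\Lambda))^{\nu-1}$. By (6) and (10), $\sup_{\mathcal L}|\zeta g|\le e^{2\Lambda}$. The division therefore changes $g$ by at most $\nu e^{-\Lambda}$ on $\mathcal L$. The resulting proper row has an observer canonical realization of order $\nu-1\le N$. Its eigenvalues correspond to $\operatorname{Re}\zeta<-\Lambda$, and its entries are at most $\exp(C\Lambda^{3/2})$.

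In both cases, Lemma 1 gives

$$f=\det(sI-A_c)\,\frac\Delta\Theta\,\big(1+\Theta(g_0-g)\big),\qquad\sup_{\mathcal L}|g_0-g|<1.$$

The first two factors have no zero in $\operatorname{Re}\zeta\ge-\Lambda$. In this half-plane, $\Theta(g_0-g)$ is holomorphic and tends to zero at infinity. Its modulus is less than one by the maximum principle. Hence the design achieves the rate $\delta$. All spacings are at least $ch/\nu^2\ge c\Lambda^{-11}$, so the design is $12$-admissible for large $\Lambda$. ∎

**Remark 2.** The proof also covers the Dirichlet actuation $z(t,1)=u(t)$ of [14]. In (D), replace $G(\xi_i,1-h,\zeta)$ by $\Gamma(\xi_i,\zeta)$, which makes (20) immediate. In Step 4, use the exponent $\nu$, so that $u=C_cX$. The change of variable $z-x^2u$ turns the feedback into a perturbation that is bounded from $H^1$ to $L^2$, and the spectral argument is unchanged. With $m\ge C\log N_0$ point sensors, these plants are thus stabilized by a controller of order $O(1+N_0/m)$.

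## 5. Case of too few parameters

We now prove the converse. In the normal form, set $W=\sqrt\Lambda$ and regard $f$ as a function of $w$, with $\zeta=w^2$. After enlarging $a$, admissible designs have spacing at least $W^{-a}$ and entries at most $\exp(W^a)$. We consider such designs with

$$P\le P_*:=\lfloor c_*W/\log^2W\rfloor,$$

where $c_*\le1$ is chosen at the end. Then $N\le P_*$, and the number $r$ of interior points in Lemma 1 is at most $2P_*$. In this section, $C$ and $c$ depend only on $p$ and $a$. The number $W$ is large, in a way that may also depend on the reaction coefficient. We put $R=W^{2a+4}$.

### 5.1 Spectral reduction

In the system (8), $M_j$ appears only in the columns of $Y_j$. These columns are a fixed matrix plus a fixed matrix times $M_j$. Since $\det M_j=1$, the determinant is affine in each $M_j$:

$$f(w)=\sum_{T\subset\{0,\dots,r\}}\Big\langle C_T(w),\bigotimes_{j\in T}M_j(w)\Big\rangle. \tag{24}$$

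The tensors $C_T$ are uniquely determined by (8), viewed as a system with arbitrary $M_j\in SL_2(\mathbb C)$. They depend on the controller and on the ordering of the devices, but not on $q$ or on the gap lengths. Their entries are polynomials in $w$ of degree at most $2N$.

Let $\|C_T\|$ be the largest modulus of their coefficients, and let $l(T)$ be the total length of the gaps in $T$. Define the convex, $1$-Lipschitz function

$$\Phi(\sigma)=\max_T\big(\log\|C_T\|+l(T)|\sigma|\big).$$

It measures the size that $f$ would have in the absence of cancellation. By (5) and (24),

$$\log|f(w)|\le\Phi(\operatorname{Re}w)+CP_*\log W,\qquad|w|\le R. \tag{25}$$

Admissibility gives $\|C_T\|\le\exp(W^{a+2})$. For a lower bound, substitute in (8) the matrices $M_j=\operatorname{diag}(t_j,1/t_j)$ for $j\ge1$, and $M_0=\operatorname{diag}(t_0,1/t_0)M'$, where $M'\in SL_2(\mathbb R)$ maps $e$ to $(1,0)$. The system becomes block triangular, with determinant $\pm\det(sI-A_c)\prod_jt_j$. Hence $\|C_T\|\ge c$ for $T=\{0,\dots,r\}$. Every other $T$ has $l(T)\le1-W^{-a}$. It follows that

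$$\Phi'(\sigma)=1\qquad\text{for }\sigma\ge W^{2a+3}. \tag{26}$$

**Lemma 5.** *There is an absolute constant $c_0\in(0,1)$ such that, for large $W$, the following holds. If the design has no eigenvalue with $\operatorname{Re}s>-\delta$, then there is a Gaussian integer $w_0$, with $\operatorname{Re}w_0,\operatorname{Im}w_0\ge\sqrt W$ and $|w_0|\le R/4$, such that*

$$\log|f(w_0+\mathrm ij)|\le\Phi(\operatorname{Re}w_0)-c_0W,\qquad0\le j\le c_0W.$$

**Proof.** Let $I_0=[-W,W]$ and $I_k=[2^{k-1}W,2^kW]$ for $k\ge1$. By (26), the measure $\Phi''$ gives mass at least $2^{-k-2}$ to some $I_k$, with $\varrho:=2^kW\le2W^{2a+3}$.

Let $\mathcal R$ be the rectangle defined by $|\operatorname{Im}w|<\varrho/4$, together with $|\operatorname{Re}w|<2\varrho$ if $k=0$, and with $\varrho/4<\operatorname{Re}w<2\varrho$ otherwise. On $\mathcal R$ we have $\operatorname{Re}w^2>-W^2$, so $\log|f|$ is harmonic there. By (25),

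$$E(w):=\Phi(\operatorname{Re}w)+CP_*\log W-\log|f(w)|\ge0.$$

Take a cutoff $\chi\ge0$ that equals one on $I_k\times[-\varrho/8,\varrho/8]$, is supported in $\mathcal R$ at distance at least $\varrho/16$ from its boundary, and has Laplacian $\nabla^2\chi=O(\varrho^{-2})$. Then

$$\int E\,\nabla^2\chi=\int\chi\,\Phi''\ge2^{-k-2}\varrho/4=W/16.$$

Thus $E\ge cW$ at some point of the support of $\chi$.

The function $E-\Phi+\sup_{\mathcal R}\Phi$ is harmonic and nonnegative. Harnack's inequality therefore gives $|\nabla E|\le C(1+E/\varrho)$ within distance $\varrho/32$ of this point. Hence $E\ge cW$ on a disc of radius $cW$, for a smaller absolute constant $c$.

Finally, $P_*\log W=o(W)$, and $E$ is invariant under $w\mapsto-w$ and $w\mapsto\bar w$. The required segment can thus be found in a reflection of this disc. ∎

### 5.2 Construction of the reaction coefficient

Divide $[0,1]$ into $\lceil R^3\rceil$ equal *cells*. Given a continuous $q_0$, choose a continuous piecewise linear $q_1$ that is constant on the middle half of each cell and linear in between, with $\|q_1-q_0\|_\infty\to0$ as $W\to\infty$.

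A *type* is a pair $(w_0,n)$. Here $w_0$ is a Gaussian integer with $\operatorname{Re}w_0,\operatorname{Im}w_0\ge\sqrt W$ and $|w_0|\le R/2$, and $n\le W$ is a power of two. The *sample points* of the type are $w_j=w_0+\mathrm ij$ for $0\le j<n$. There are at most $W^C$ types. We divide the middle half of each cell into equal *subcells*, one for each type.

For small $\upsilon\in\mathbb C^3$, let

$$\mathsf g(\upsilon)=\begin{bmatrix}1+\upsilon_1&\upsilon_2\\ \upsilon_3&(1+\upsilon_2\upsilon_3)/(1+\upsilon_1)\end{bmatrix}.$$

The next lemma shows that the transfer matrices of a subcell can be prescribed independently at its sample points.

**Lemma 6.** *Consider a subcell of type $(w_0,n)$. There are a radius $\varrho_n=W^{-Cn}$ and matrices $S_j,S_j'$, which together with their inverses have norm at most $W^C$, with the following property. For any $\upsilon^0,\dots,\upsilon^{n-1}$ in the polydisc of radius $\varrho_n$ of $\mathbb C^3$, there is a real continuous function $v$, supported in the subcell and with $|v|\le2/W$, such that the transfer matrix of the subcell for $q_1+v$ at $w_j$ is $S_j\mathsf g(\upsilon^j)S_j'$ for every $j$. The function $v$ depends continuously on the $\upsilon^j$, and is piecewise linear with $O(n)$ fixed breakpoints.*

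**Proof.** On the subcell $q_1$ is constant. Put $\omega_j=(w_j^2+q_1)^{1/2}=w_j+o(1)$. Variation of constants in the basis $e^{\pm\omega_jx}$, with $x$ measured from the left end of the subcell, leads to

$$B_j'=v(x)E_j(x)B_j,\qquad E_j(x)=\frac1{2\omega_j}\begin{bmatrix}1&e^{-2\omega_jx}\\-e^{2\omega_jx}&-1\end{bmatrix}.$$

Let $B_j(v)$ be the propagator across the subcell. It differs from the transfer matrix by fixed left and right factors with the required bounds.

Let $v_0$ be a hat function of height $1/W$ on the middle third of the subcell. The second row $(\alpha_j,\beta_j)$ of $B_j(v_0)$ satisfies $|\alpha_j|\ge W^{-C}$ and $|\beta_j|\ge1/2$. For $v_1$ supported in the outer thirds, the differential at $v_1=0$ of $B_j(v_0)^{-1}B_j(v_0+v_1)$ is

$$\int_{\rm left}v_1E_j+B_j(v_0)^{-1}\Big(\int_{\rm right}v_1E_j\Big)B_j(v_0). \tag{27}$$

On each outer third, take $v_1$ to be a combination of $4n+1$ equally spaced hat functions. The numbers $\lambda\in\{0,\pm2\omega_j,\pm2\bar\omega_j\}$ are at mutual distance at least one. Prescribing the moments $\int v_1e^{\lambda x}$ is then a Vandermonde system whose inverse has norm at most $W^{Cn}$. Its solution is real for conjugate-symmetric data.

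Each integral in (27) can thus be made an arbitrary off-diagonal matrix, independently for each $j$. Conjugation by $B_j(v_0)$ turns the upper off-diagonal unit matrix into a matrix with diagonal $\pm\alpha_j\beta_j$. Consequently (27) maps onto $\mathfrak{sl}_2(\mathbb C)^n$, with a right inverse of norm at most $W^{Cn}$ for the supremum norms.

The second differentials are bounded by $C$. The inverse function theorem, in its contraction form, gives the result after enlarging $C$ in $\varrho_n$. ∎

We now draw all the variables $\upsilon^j$ of all subcells independently and uniformly from their polydiscs. Let $q$ be the sum of $q_1$ and of the resulting functions $v$. It is continuous and piecewise linear, with at most $W^C$ deterministic breakpoints, and $\|q-q_1\|_\infty\le2/W$.

### 5.3 Instability analysis

**Theorem 7.** *Let $p\in\mathcal C^2([0,1])$ with $p>0$, and let $a\ge1$. There is $c>0$ with the following property. For every continuous $q_0\ge0$, every $\epsilon>0$, and all $q_c,\delta\ge0$ with $\Lambda$ sufficiently large, there is a continuous $q\ge0$ with $\|q-q_0\|_\infty\le\epsilon$ for which every $a$-admissible design satisfying*

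$$m\ell+N(m+\ell)\le c\,\frac{\sqrt\Lambda}{\log^2\Lambda} \tag{28}$$

*has a closed-loop eigenvalue with $\operatorname{Re}s>-\delta$.*

**Proof.** Replace $q_0$ by $q_0+\epsilon/2$, pass to the normal form, and take the random $q$ of Section 5.2. We show that it has the stated property with positive probability.

*Step 1: measuring the cancellation.* Given a design, mark in each gap the first and the last cell lying strictly between the cells that contain its endpoints. There are $2r+2$ marked cells, and

$$M_j=E_j''\,H_j''\,M_j^\circ\,H_j'\,E_j'.$$

Here $H_j',H_j''$ correspond to the marked cells, $M_j^\circ$ to the interval between them, and $E_j',E_j''$ to the two end pieces. At a sample point, the matrices $E$ and $H$ and their inverses have norm at most two. By (5), $\|M_j^\circ\|$ equals $e^{l(\{j\})\operatorname{Re}w}$ up to a factor $W^C$.

Insert this factorization into (24), and regard the entries of the marked matrices as independent variables. We obtain a polynomial $F$ that is linear in each vector $V_\mathsf c=(1,\text{entries of }H_\mathsf c)\in\mathbb C^5$, where $\mathsf c$ ranges over the marked cells.

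Different sets $T$ contribute different monomials. Their coefficients form the tensor product of $C_T$, transformed by the matrices $E$, with the $M_j^\circ$ for $j\in T$. Up to a factor $W^{CP_*}$, the largest coefficient of $F$ therefore has modulus

$$\mathfrak M(w)=\max_T|C_T(w)|\,e^{l(T)\operatorname{Re}w}. \tag{29}$$

Let $J$ be a set of marked cells and $\sigma:J\to\{1,\dots,5\}$. Denote by $F_{J,\sigma}$ the value of $F$ when $V_\mathsf c$ is replaced by the basis vector of index $\sigma(\mathsf c)$ for each $\mathsf c\in J$, the other $V_\mathsf c$ keeping their true values. In particular $F_\emptyset=f(w)$. For $\beta\ge0$, put

$$\Psi_w(\beta)=\max_{J,\sigma}\big(\log|F_{J,\sigma}|-\beta|J|\big).$$

Let $k(w,\beta)$ be the largest size of a maximizing set $J$. It is nonincreasing in $\beta$, and

$$\Psi_w(0)-\Psi_w(\beta)=\int_0^\beta k(w,\beta')\,d\beta',\qquad\Psi_w(0)\ge\log\mathfrak M(w)-CP_*\log W. \tag{30}$$

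If $k(w,\beta)=0$, then $\Psi_w(\beta)=\log|f(w)|$. We disregard sample points at which $w^2+q_c$ is an eigenvalue of $A_c$, and count $k=0$ there.

Let $(J,\sigma)$ be a maximizer and $\mathsf c\in J$. Let $L_\mathsf c\in\mathbb C^5$ collect the five ratios $F_{J,\sigma'}/F_{J,\sigma}$ in which $\sigma'$ agrees with $\sigma$ outside $\mathsf c$. By linearity, $L_\mathsf c\cdot V_\mathsf c=F_{J\setminus\{\mathsf c\},\sigma}/F_{J,\sigma}$. Maximality then gives

$$\|L_\mathsf c\|_\infty=1,\qquad|L_\mathsf c\cdot V_\mathsf c|\le e^{-\beta}. \tag{31}$$

The vector $L_\mathsf c$ does not depend on the true matrix of any cell in $J$. Thus (31) consists of $|J|$ separate constraints on these matrices.

*Step 2: few constraints can be met.* For a large constant $C_1$, put $\beta_n=C_1n\log W$. We claim that, with positive probability, every design under consideration satisfies, for every type $(w_0,n)$,

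$$\sum_{j<n}k(w_j,\beta_n)<30P_*. \tag{32}$$

Fix a type and write $\beta=\beta_n$. We first describe the dependence of the vectors $L_\mathsf c$ on the design.

The controller enters these ratios only through $K(s)$, since the factor $\det(sI-A_c)$ cancels. Restrict the controller to its reachable subspace, and choose a basis made of chains $b_i,A_cb_i,A_c^2b_i,\dots$, where the $b_i$ are columns of $B_c$. There are at most $2^{N+m}$ patterns of chain lengths. For each pattern, the realization has at most $Nm+N\ell+m\ell=P$ free entries, the others being $0$ or $1$.

Fix $m,\ell,N$, the pattern, and the interval of linearity of $q$ that contains each device. This amounts to at most $W^{CP_*}$ choices, and it determines the marked cells and the matrices $M_j^\circ$.

The $r$ positions enter only through the matrices $E$. Truncating their Picard series at order $W^3$ replaces them by polynomials in the positions, of degree at most $W^C$, with error at most $e^{-W^3}$. This changes each $F_{J,\sigma}$ by at most $e^{-W^3}W^{CP_*}\mathfrak M$. By (30), a maximizer has modulus at least $e^{-\beta(2r+2)}W^{-CP_*}\mathfrak M$. Hence each $L_\mathsf c$ is within $e^{-\beta}$ of a vector $\widetilde L_\mathsf c$ that is a rational function, of degree at most $W^C$, of at most $3P_*$ real parameters.

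Now fix pairs $(J_j,\sigma_j)$ for $j<n$, with $\varkappa:=\sum_j|J_j|\ge30P_*$. There are at most $W^{C\varkappa}$ choices with a given $\varkappa$. Condition on all random variables except the $\varkappa$ variables $\upsilon^j$ of the chosen type that belong to the cells $\mathsf c\in J_j$. By Lemma 6, the matrix $H_\mathsf c(w_j)$ does not depend on the variables $\upsilon^{j'}$ of this type with $j'\ne j$. The rational functions $\widetilde L_{\mathsf c,j}$ are therefore fixed by the conditioning, whereas the vectors $V_\mathsf c(w_j)$ with $\mathsf c\in J_j$ are independent.

Partition $[-2,2]$ into intervals of length at most $e^{-\beta}$. The intervals containing the real and imaginary parts of all entries of all $\widetilde L_{\mathsf c,j}$ are determined by the signs of at most $W^Ce^\beta$ polynomials. By Lemma A.2(i), at most $(W^Ce^\beta)^{3P_*}$ combinations occur.

There is thus a list of at most $(W^Ce^\beta)^{3P_*}$ families $(L^\circ_{\mathsf c,j})$, fixed by the conditioning, with the following property. If the $(J_j,\sigma_j)$ are maximizers for some design, then some listed family satisfies

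$$\|L^\circ_{\mathsf c,j}\|_\infty\ge\tfrac12,\qquad|L^\circ_{\mathsf c,j}\cdot V_\mathsf c(w_j)|\le Ce^{-\beta}\qquad(j<n,\ \mathsf c\in J_j). \tag{33}$$

The matrix $H_\mathsf c(w_j)$ equals $\mathsf g(\upsilon)$ up to fixed left and right factors, which together with their inverses are bounded by $W^C$. The constant $1$ and the four entries of $\mathsf g$ are linearly independent functions. Hence $(1+\upsilon_1)\,L^\circ\cdot V$ is a quadratic polynomial in $\upsilon/\varrho_n$ with a coefficient of modulus at least $W^{-Cn}$. By Lemma A.2(ii), each constraint in (33) has probability at most $e^{-\beta/3}$ if $C_1$ is large.

Summing over all choices, including the type, the probability that (32) fails is at most

$$W^{CP_*}(W^Ce^\beta)^{3P_*}\sum_{\varkappa\ge30P_*}W^{C\varkappa}e^{-\beta\varkappa/3}\le e^{4\beta P_*}\sum_{\varkappa\ge30P_*}e^{-\beta\varkappa/4},$$

maximized over $\beta\ge C_1\log W$. For $C_1$ large this is less than one, which proves the claim. The constant $C_1$ does not depend on $c_*$.

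*Step 3: contradiction.* Fix a coefficient $q$ satisfying (32). Suppose that some design under consideration has no eigenvalue with $\operatorname{Re}s>-\delta$. Take $w_0$ from Lemma 5. Let $n_*$ be the largest power of two not exceeding $c_0W$, and consider the points $w_j=w_0+\mathrm ij$ for $j<n_*$.

For each power of two $n\le n_*$, these points split into $n_*/n$ sample sets. By (32), the average of $\beta_nk(w_j,\beta_n)$ over $j$ is at most $30C_1P_*\log W$. We sum over $n$, using the monotonicity of $k$ and the bound $k\le2r+2$ on $[0,\beta_1]$. This gives

$$\frac1{n_*}\sum_{j<n_*}\int_0^{\beta_{n_*}}k(w_j,\beta)\,d\beta\le CP_*\log^2W. \tag{34}$$

Choose $T$ attaining $\Phi(\operatorname{Re}w_0)$, and an entry $Q(w)$ of $C_T$ having a coefficient of modulus $\|C_T\|$. Discard the points $w_j$ that were disregarded in Step 1, those with $k(w_j,\beta_{n_*})\ge1$, and those at distance less than $1/2$ from a zero of $Q$. At most $33P_*<n_*/2$ points are discarded.

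At the remaining points, factoring $Q$ gives $|Q(w_j)|\ge\|C_T\|(CR)^{-2N}$. By (29), (30) and (34), one of these points satisfies

$$\log|f(w_j)|\ge\Phi(\operatorname{Re}w_0)-CP_*\log^2W\ge\Phi(\operatorname{Re}w_0)-Cc_*W.$$

If $Cc_*<c_0$, this contradicts Lemma 5. ∎

The coefficient in Theorem 7 depends on the rate. A single coefficient can serve for an unbounded sequence of rates.

**Corollary 8.** *Fix $p$ as above and $q_c\ge0$. There is a residual subset of $\{q\in\mathcal C^0([0,1]):q\ge0\}$ whose elements have the following property. For every integer $a\ge1$, there are arbitrarily large $\delta$ such that no $a$-admissible design satisfying (28) achieves the rate $\delta$.*

**Proof.** For fixed $\delta$, the $a$-admissible designs satisfying (28) form a finite union of compact sets. The function (7) depends continuously on the design and on $q$. By Hurwitz's theorem, the set of $q$ for which all these designs have an eigenvalue with $\operatorname{Re}s>-\delta$ is open. By Theorem 7, the union of these sets over $\delta\ge k$ is dense for each integer $k$. We intersect over $k$ and $a$. ∎

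**Remark 3.** Let $n(\delta)$ be the least value of $m+\ell$ among $12$-admissible static designs achieving the rate $\delta$. Theorem 4 and Corollary 8 give

$$c\,\frac{\sqrt{N_0}}{\log N_0}\le n(\delta)\le C\sqrt{N_0}.$$

The upper bound holds for every $q$ and all large $\delta$. The lower bound holds for generic $q$ along a sequence $\delta\to\infty$. The same bounds hold for the least value of $m+\ell+N$ among all $12$-admissible designs.

## 6. Illustration

Consider Theorem 2 with $m=\ell=2$. The identity

$$8\sinh v\,(1+\cosh v)^3=14\sinh v+14\sinh2v+6\sinh3v+\sinh4v$$

leads to actuators at $\eta_1=3/4$ and $\eta_2=1/2$, driven by

$$u_1=-\frac\kappa8\big(20z(t,0)+12z(t,\tfrac12)\big),\qquad u_2=-\frac\kappa8\big(14z(t,0)+2z(t,\tfrac12)\big).$$

For $q_c=150$, the open-loop system has four unstable modes. Since $150<16\pi^2$, this feedback is stabilizing for all large $\kappa$.

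In the same way, ten sensors and ten actuators stabilize the equation when it has $99$ unstable modes. By Remark 1, a collocated symmetric gain requires at least $99$ of each.

## 7. Conclusion

For one-dimensional reaction-diffusion equations with point devices, a parameter count $m\ell+N(m+\ell)$ proportional to $N_0$ is sufficient for stabilization, provided that $\max(m,\ell)\ge C\log N_0$. Up to a factor $\log^2N_0$, it is also necessary in the worst case over the reaction coefficient, within the class of admissible designs. In particular, $O(\sqrt{N_0})$ devices and a constant matrix can replace the observer.

The converse does not cover arbitrarily close devices, arbitrarily large gains, or every individual coefficient. Whether the constant-coefficient equation admits static designs with substantially fewer than $\sqrt{N_0}$ devices is left open.

## Appendix A. Useful lemmas

**Lemma A.1.** *Let $H$ be holomorphic in the unit disc, with $|H|\le1$ and $\sup_{|z|\le1/4}|H|=e^{-D}>0$. Let $x_1,\dots,x_n\in[-1/8,1/8]$ be at mutual distance at least $1/(4n)$. Let $0<r'<r\le1/(100n^2)$. Then, for an absolute constant $C$,*

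$$\sum_{i=1}^n\log\frac{\sup_{B(x_i,r)}|H|}{\sup_{B(x_i,r')}|H|}\le CD\Big(1+\log\frac r{r'}\Big),\qquad\sup_{B(x_i,r')}|H|\ge(r')^{CD}.$$

**Proof.** By Jensen's formula, $H$ has at most $CD$ zeros in $|z|\le3/4$. Write $H=QH_1$, where $Q$ is the monic polynomial with these zeros. The maximum principle gives $\log|H_1|\le CD$. Moreover, $\log|H_1|\ge-D$ at some point of $|z|\le1/4$. By Harnack's inequality, $\log|H_1|$ and its gradient are bounded in modulus by $CD$ on $|z|\le1/2$.

The supremum of $|Q|$ on a disc of radius $r'$ is at least $(r')^{\deg Q}$. This proves the second assertion.

Let $\nu_i$ be the number of zeros at distance less than $1/(8n)$ from $x_i$, so that $\sum_i\nu_i\le CD$. From $B(x_i,r')$ to $B(x_i,r)$, the supremum of the corresponding factor of $Q$ grows by at most $(r/r')^{\nu_i}$. The remaining factor of $H$ has logarithmic derivative at most $CDn$ in $B(x_i,r)$. The $i$-th term of the sum is thus at most $\nu_i\log(r/r')+CDnr$. Summing over $i$ proves the first assertion. ∎

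**Lemma A.2.** *There is an absolute constant $C$ such that the following hold.*

*(i) A family of $S$ real polynomials of degree at most $d\ge1$ in $k$ variables takes at most $(CSd)^k$ sign patterns in $\{-,0,+\}^S$ on $\mathbb R^k$.*

*(ii) Let $Q$ be a complex polynomial of degree at most two on $\mathbb C^3$ whose largest coefficient has modulus one. If $\upsilon$ is uniformly distributed on the unit polydisc, then $|Q(\upsilon)|\le\epsilon$ with probability at most $C\sqrt\epsilon$.*

Assertion (i) is Warren's bound [23], extended to zero signs in [19]. Assertion (ii) is the Carbery-Wright inequality [6], applied to the real or imaginary part of $Q$ on a convex body of $\mathbb R^6$.
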